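# The Price of Adaptivity in Combinatorial Semi-bandits with Graph Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial semi-bandits with graph feedback, a learner selects $S$ arms per round and observes their neighbors in a graph with independence number $\alpha$. Wen (2025) obtained the regret $\widetilde\Theta(S\sqrt T+\sqrt{\alpha ST})$ when all $S$-subsets are feasible, and $\widetilde\Theta(S\sqrt{\alpha T})$ on the worst decision subsets. We show that both rates occur on a single instance: for $\alpha\le S$ and $\alpha\le T\le S^2$, the first is minimax against oblivious adversaries and the second against adaptive ones. Adaptivity can thus multiply the expected regret by $\widetilde\Omega(\sqrt S)$. On a weakly observable graph, a factor $\widetilde\Omega(S^{1/3})$ persists as $T\to\infty$. Both exponents are optimal, by a lower bound for independent Bernoulli rewards that holds for every decision set and every graph. We also show that the worst-case rate $S\sqrt{\alpha T}$ cannot be improved, beyond logarithms, by assuming independent arms.

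## 1 Introduction

Combinatorial semi-bandits with graph feedback model repeated decisions that consist of several arms and reveal information about other arms. The learner knows a directed graph $G$ on $K$ arms and a decision set
$$\mathcal A_0\subseteq\mathcal A=\{v\in\{0,1\}^K:\|v\|_1=S\}.$$
In round $t$ she chooses $v^t\in\mathcal A_0$ and earns $\langle v^t,r^t\rangle$, where $r^t\in[0,1]^K$. She observes only the rewards of the out-neighbors of her arms. Her expected regret is
$$\mathbb E\Big[\max_{v\in\mathcal A_0}\sum_{t=1}^T\langle v-v^t,r^t\rangle\Big].$$

The rewards can be generated in three standard ways.

- *Independent* rewards are Bernoulli variables with fixed means, independent across arms and rounds.
- An *oblivious* adversary chooses the whole sequence before the game.
- An *adaptive* adversary chooses $r^t$ after seeing $v^1,\dots,v^{t-1}$.

We denote the corresponding minimax regrets by $\mathsf R_{\rm ind}(T)\le\mathsf R_{\rm obl}(T)\le\mathsf R_{\rm ad}(T)$.

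Wen (2025) poses the problem for adaptive adversaries. On the full set $\mathcal A$, sampling with negative correlations gives the rate $S\sqrt T+\sqrt{\alpha ST}$, and independent rewards give a matching lower bound. On a subset $\mathcal A_0$, such sampling may be impossible and the rate can rise to $S\sqrt{\alpha T}$. The example behind this uses i.i.d. rewards that are identical on blocks of $S$ arms. Two questions remain. Does the larger rate need correlated arms? And do non-adaptive lower bounds always capture the difficulty of a decision subset?

We answer both in the negative with the following example. An advertiser enters one of $d$ markets each day and chooses one of two advertisements for each of $n$ products. She may also order a report on one product across all markets. Learning the right advertisements in a market requires data on all $n$ products. Learning what the market would be *worth* with the right advertisements requires only a random sample of products. This shortcut works against an oblivious adversary and fails against an adaptive one.

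### 1.1 Related work

Kocák et al. (2014) studied semi-bandits with side observations and obtained regret $\widetilde O(S^{3/2}\sqrt{\alpha T})$. Wen (2025) proved the rates above with online stochastic mirror descent (OSMD), building on Audibert et al. (2014). For $S=1$, see Alon et al. (2015) and Kocák & Carpentier (2023).

Under full information, guarantees against oblivious adversaries extend to adaptive ones (Cesa-Bianchi & Lugosi, 2006, Section 4.1). Under bandit feedback, adaptivity can defeat particular algorithms (Dani & Hayes, 2006). Separations that apply to all algorithms are known under memory limits (Peng & Rubinstein, 2023), for mistake bounds in bandit classification with pattern classes (Filmus et al., 2024), and for simultaneous static and dynamic regret (Qian & Wei, 2026). Ours concerns the ordinary expected regret, with no restriction on the learner or on the reward sequences.

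The closest general comparison is due to Foster et al. (2022), who bound adversarial regret by the decision-estimation coefficient of the convex hull of a model class. Their upper bound pays for $\log|\mathcal A_0|$. Their lower bound uses mixtures of models, which here means correlated arms, and assumes a tail condition on the learner. Theorem 1.3 needs no tail condition, and it charges a single factor $\sqrt S$ for correlation and adaptivity together. Other borrowed ideas are credited where they are used.

### 1.2 Our results

**Table 1.** Minimax regret on the decision set of Section 2.1, up to factors polylogarithmic in $K$ and $T$.

| Graph | Range | Independent | Oblivious | Adaptive |
|---|---|---|---|---|
| $G_{\rm c}$ (disjoint cliques) | $T\ge\alpha$ | $S\sqrt{\alpha T}$ | $S\sqrt{\alpha T}$ | $S\sqrt{\alpha T}$ |
| $G_{\rm s}$ (strongly observable) | $\alpha\le T\le S^2$ | $S\sqrt T$ | $S\sqrt T$ | $S\sqrt{\alpha T}$ |
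| $G_{\rm w}$ (weakly observable) | $d=n$, $T\ge S^3$ | $(ST)^{2/3}$ | $(ST)^{2/3}$ | $ST^{2/3}$ |

We prove three theorems, which together yield Table 1. In the first two, $n$ is a power of two and $2\le d\le n$. The decision set has $S=n+1$ and $K=\Theta(dS)$. All three graphs are undirected. The graphs $G_{\rm c}$ and $G_{\rm s}$ have all self-loops and independence number $\alpha=d+1$.

**Theorem 1.1.** *Let $T\ge d$. On both $G_{\rm s}$ and $G_{\rm w}$,*
$$\mathsf R_{\rm obl}(T)=O\Big(\big(S\sqrt T+(ST)^{2/3}\big)\log^4S\Big),\qquad \mathsf R_{\rm ad}(T)\ge\tfrac1{10}\,n\sqrt{dT}.$$
*On $G_{\rm w}$ we also have $\mathsf R_{\rm ad}(T)\ge\frac14d^{1/3}(nT)^{2/3}$.*

For $T\le S^2$, the graph $G_{\rm s}$ is therefore as good as full information against an oblivious adversary, up to logarithms. Against an adaptive adversary it leaves regret $\Omega(\sqrt{KST})$, the rate without any side observations.

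With $d=n$, the ratio $\mathsf R_{\rm ad}/\mathsf R_{\rm obl}$ is $\Omega(\sqrt S/\log^4S)$ on $G_{\rm s}$ for $S\le T\le S^2$. It is $\Omega(S^{1/3}/\log^4S)$ on $G_{\rm w}$ for every $T\ge S$.

Deleting some edges of $G_{\rm s}$, without changing $\alpha$, makes even independent rewards hard.

**Theorem 1.2.** *Let $T\ge d$. On $G_{\rm c}$, we have $\mathsf R_{\rm ind}(T)=\Omega\big(S\sqrt{\alpha T}/\log^2S\big)$.*

The last theorem shows that our separations are essentially the largest possible.

**Theorem 1.3.** *There is an absolute constant $C$ such that, for every $\mathcal A_0\subseteq\mathcal A$, every directed graph $G$, and all integers $T,T_0\ge1$,*
$$\mathsf R_{\rm ad}(T)\le C\log(2KT_0)\Big(\frac T{T_0}+\sqrt{\frac{ST}{T_0}}\Big)\,\mathsf R_{\rm ind}(T_0).$$

Taking $T_0=T$ gives $\mathsf R_{\rm ind}(T)=\widetilde\Omega(\mathsf R_{\rm ad}(T)/\sqrt S)$ on every instance. Hence the worst-case price of adaptivity is $\widetilde\Theta(\sqrt S)$. Taking $T_0=\lceil T/S\rceil$ shows that a bound $cT^{2/3}$ for independent rewards implies $\widetilde O(S^{1/3}cT^{2/3})$ for adaptive ones at large horizons. So the exponent $1/3$ is optimal for that rate.

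### 1.3 Notations

We identify a decision $v$ with its set of arms, and write $N_{\rm out}(v)$ for the arms it reveals. For a distribution $p$ on $\mathcal A_0$, let
$$\bar p=\mathbb E_{v\sim p}[v],\qquad q_a(p)=\mathbb P_{v\sim p}\big(a\in N_{\rm out}(v)\big).$$
For independent rewards with mean vector $\mu$, the *pseudo-regret* is $\max_v\sum_t\langle v-v^t,\mu\rangle$. It is nonnegative, and its expectation is at most the expected regret. Logarithms are natural unless a base is shown.

## 2 Regret lower bounds

### 2.1 The grid instance

Consider a grid with $d$ rows and $n=2^H$ columns. Each cell $(j,i)$ contains two arms, $(j,i,+1)$ and $(j,i,-1)$. There are $d+n+1$ further arms, called *probes*: one for each row, one for each column, and an *idle* probe.

A *play* consists of a row together with one arm from each of its $n$ cells. A decision consists of any play and any one probe.

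We use three kinds of undirected edges.

- (a) The probes form a clique with self-loops.
- (b) The $2n$ arms of each row form a clique with self-loops.
- (c) The probe of a row or column is adjacent to every arm in that row or column.

The graph $G_{\rm c}$ has edges (a) and (b), the graph $G_{\rm w}$ has (a) and (c), and $G_{\rm s}$ has all three. Both $G_{\rm c}$ and $G_{\rm s}$ are covered by $d+1$ cliques. In both, the idle probe and one arm per row form an independent set, so $\alpha=d+1$. In all three graphs, the two arms of a cell are observed together.

### 2.2 Adaptive rewards

The adversary hides a sign in every cell and subtracts from the signal whatever the learner has learned about that sign. The learner then gains nothing, while the comparator profits from every sign that is still uncertain.

*Proof of the lower bounds in Theorem 1.1.* Fix $\epsilon\in(0,1/2]$. The idle probe always has reward 1 and the other probes have reward 0. The adversary draws independent uniform signs $\sigma_{ji}$ and sets $\bar\sigma^1_{ji}=0$. In round $t$, it draws conditionally independent signs $\xi^t_{ji}$ with means $\epsilon(\sigma_{ji}-\bar\sigma^t_{ji})$ and sets
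$$r^t_{(j,i,s)}=\tfrac12(1+s\xi^t_{ji}).$$
If $v^t$ reveals the cell, the adversary updates
$$\bar\sigma^{t+1}_{ji}=\bar\sigma^t_{ji}+\epsilon\xi^t_{ji}\big(1-(\bar\sigma^t_{ji})^2\big).\tag{1}$$
Otherwise $\bar\sigma^{t+1}_{ji}=\bar\sigma^t_{ji}$. These values stay in $[-1,1]$, so the adversary is well defined.

Let $\mathcal F_t$ be generated by the learner's coins and her observations before round $t$. Both $v^t$ and $\bar\sigma^t$ are $\mathcal F_t$-measurable. We claim that, given $\mathcal F_t$, the hidden signs are independent with means $\bar\sigma^t$.

Suppose this holds in round $t$. The likelihood of the new observation is a product over the revealed cells of the factors $(1+\epsilon\xi(\sigma-\bar\sigma))/2$, so the posterior remains a product. Each factor averages to $1/2$ over $\sigma$. By Bayes' rule, the new mean is the average of $\sigma(1+\epsilon\xi(\sigma-\bar\sigma))$ over $\sigma$, which is (1). This proves the claim.

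It follows that $\mathbb E[\xi^t_{ji}\mid\mathcal F_t]=0$, so the learner's play earns $n/2$ per round in expectation. Let $N_{ji}$ be the number of rounds that reveal cell $(j,i)$. The martingale $\bar\sigma^t_{ji}$ moves only in those rounds, and by at most $\epsilon$ each time. Therefore
$$\mathbb E[\sigma_{ji}\xi^t_{ji}]=\epsilon\big(1-\mathbb E(\bar\sigma^t_{ji})^2\big)\ge\epsilon\big(1-\epsilon^2\,\mathbb EN_{ji}\big).$$

Let $W=\sum_{j,i}\mathbb EN_{ji}$, and let $B$ be the expected number of rounds with a non-idle probe. Compare the learner with the average over $j$ of the decisions that use row $j$, the signs $\sigma_{j1},\dots,\sigma_{jn}$, and the idle probe. Her expected regret is at least
$$B+\frac{\epsilon T}2\Big(n-\frac{\epsilon^2W}d\Big).\tag{2}$$

A decision reveals at most two rows and one column, so $W\le3nT$. With $\epsilon=\sqrt{d/(6T)}$, (2) is at least $\epsilon nT/4\ge n\sqrt{dT}/10$.

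On $G_{\rm w}$, only non-idle probes reveal cells, so $W\le nB$. Take $\epsilon^3=d/(4nT)\le1/8$. Then (2) is at least $B+\epsilon nT/2-B/8\ge d^{1/3}(nT)^{2/3}/4$. ∎

**Remark 2.1.** By averaging, the same bounds hold for some fixed $\sigma$ and a fixed comparator, that is, with the maximum outside the expectation. So the oblivious rate on $G_{\rm s}$ cannot be proved by any analysis that allows $r^t$ to depend on the past, as the usual OSMD analysis does.

### 2.3 Independent rewards

We outline Theorem 1.2 here and prove it in Appendix A. In every cell, the arm $-1$ has mean $1/2$ and the arm $+1$ has a random mean. In an ordinary row this mean never exceeds $1/2$. In one special row it is slightly above $1/2$ in most cells and at most $1/2$ in the others, where the best decision uses the arm $-1$.

The two priors share their first $O(\log n)$ moments. Pooling the $n$ independent cells of a row then does little to identify the special row, and the learner must inspect rows one by one.

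## 3 A near-optimal algorithm for oblivious adversaries

This section proves the upper bound in Theorem 1.1. The algorithm uses only edges (a) and (c), so it runs on both $G_{\rm s}$ and $G_{\rm w}$.

Fix the reward sequence, and divide the reward of each play by $n$ so that it lies in $[0,1]$. For an interval $I$, define the *value* of row $j$ by
$$X_j(I)=\frac1n\sum_{i=1}^n\max_{s=\pm1}\sum_{t\in I}r^t_{(j,i,s)}.$$
The best play on $I$ earns $\max_jX_j(I)$. The algorithm estimates all $d$ values from column probes, and spends most of its row probes on a few rows at a time.

### 3.1 Surveys and two sampled rows

Fix $\gamma\in(0,1]$ and set
$$m=4H^2,\qquad h=\min\{H,\lceil\log_mT\rceil\},\qquad\tau_k=m^k\lceil T/m^h\rceil\quad(0\le k\le h).$$
Then $T\le\tau_h\le mT$. For the analysis of plays, we append rounds of zero reward until time $\tau_h$.

**Sharing the probe.** There are $M=1+h(H+6)$ *channels*. Level 0 owns one, and each level $k\in[h]$ owns $H+6$. In each round, every component first recommends a play. An independent lottery then selects each channel with probability $\rho=\gamma/M$, and no channel with probability $1-\gamma$. The selected channel chooses the probe.

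A component uses only the observations of its own channels. It therefore behaves identically whether or not its recommendation is adopted.

**Row learners and combiners.** Both are instances of label-efficient exponential weights (Lemma C.1). Consider an interval $I$ of length $\tau$.

A *row learner* for row $j$ uses one channel to probe that row, and runs a two-expert algorithm in each cell. Its expected reward is at least $X_j(I)-2\sqrt{\tau/\rho}$.

A *combiner* chooses among three recommendations, and uses three channels to probe their rows. Its expected reward is at least that of each recommender minus $2\sqrt{\tau/\rho}$.

**Surveys.** The next lemma estimates the values of all rows about as accurately as a row learner learns one. It is proved in Appendix B by multilevel Monte Carlo (Giles, 2008).

**Lemma 3.1.** *Using $H+1$ channels during an interval $I$ of length $\tau$, one can compute estimates satisfying*
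$$\mathbb E\max_{j\in[d]}|\hat X_j(I)-X_j(I)|\le21H\sqrt{\tau/\rho}.$$

**The recursion.** Put $A=46H$ and
$$R_k=\big(3\cdot2^{h-k}+2A\sqrt m\big)\sqrt{\tau_k/\rho}.$$

> **Algorithm 1.** Procedure $\mathsf P_k$, on an interval of length $\tau_k$.
>
> If $k=0$, run a row learner for every row, and exponential weights over these $d$ learners. They all share one channel, which probes a uniformly random row.
>
> If $k\ge1$, split the interval into epochs $I_1,\dots,I_m$ of length $\tau_{k-1}$. In epoch $e$:
>
> 1. Draw rows $J,J'$ independently from $w^e_j\propto\exp\big(\sum_{e'<e}\hat X_j(I_{e'})/R_{k-1}\big)$.
> 2. Start fresh row learners for $J$ and $J'$, and a fresh copy of $\mathsf P_{k-1}$.
> 3. Recommend plays using a fresh combiner over these three.
> 4. Meanwhile, run a survey to obtain $\hat X_j(I_e)$ for all $j$.

The learner follows $\mathsf P_h$. One copy of each level is active at any time, so there are enough channels. When no channel is selected, she chooses the probe by exponential weights over the probes, whose rewards she always observes.

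Using an inner algorithm to shrink the range of the outer problem follows Peng & Zhang (2023). The observation that the better of two draws cancels the variance term of exponential weights is due to Bhaskara et al. (2023). We use it in the following form.

**Lemma 3.2.** *Let $X\in\mathbb R^d$ and $R>0$, and let $J,J'$ be independent draws from a distribution $w$. Then*
$$\mathbb E\max\Big\{\max_jX_j-R,\;X_J,\;X_{J'}\Big\}\ge R\log\sum_jw_je^{X_j/R}.$$

*Proof.* Let $Y=\max\{\max_jX_j-R,X_J\}$, and define $Y'$ from $J'$ in the same way. Both lie in one interval of length $R$. The left side equals
$$\mathbb EY+\tfrac12\mathbb E|Y-Y'|\ \ge\ \mathbb EY+\frac{\mathbb E(Y-Y')^2}{2R}=\mathbb EY+\frac{\operatorname{Var}Y}R.$$
Since $e^z\le1+z+z^2$ for $|z|\le1$, the right side is at most $R\log\mathbb Ee^{Y/R}\le\mathbb EY+\operatorname{Var}(Y)/R$. ∎

### 3.2 Regret upper bound

*Proof of the upper bound in Theorem 1.1.* We show by induction that $\mathsf P_k$ has expected reward at least $\max_jX_j(I)-R_k$ on every interval $I$ of length $\tau_k$.

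Let $k=0$. If $h<H$, then $\tau_0=1$ and the regret is at most $1\le R_0$. Otherwise $d\le2^h$. Each row is probed with probability $\rho/d$, so two applications of Lemma C.1 bound the regret by
$$\sqrt{2\tau_0d\log2/\rho}+\sqrt{2\tau_0d\log d/\rho}\le3d\sqrt{\tau_0/\rho}\le R_0.$$

Let $k\ge1$, and write $R=R_{k-1}$ and $\tau=\tau_{k-1}$. Condition on the history before epoch $e$ and on $J,J'$. The rewards are fixed, and the lotteries and coins of the epoch are fresh. By the induction hypothesis and the guarantees for row learners and combiners, the expected reward in the epoch is at least
$$\max\Big\{\max_jX_j(I_e)-R,\;X_J(I_e),\;X_{J'}(I_e)\Big\}-4\sqrt{\tau/\rho}.$$

Let $E_e=\max_j|\hat X_j(I_e)-X_j(I_e)|$. By Lemma 3.2, the average of the displayed maximum over $J,J'$ is at least
$$R\log\sum_jw^e_je^{X_j(I_e)/R}\ \ge\ R\log\sum_jw^e_je^{\hat X_j(I_e)/R}-E_e.$$
The logarithms on the right telescope:
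$$\sum_eR\log\sum_jw^e_je^{\hat X_j(I_e)/R}=R\log\Big(\frac1d\sum_je^{\sum_e\hat X_j(I_e)/R}\Big)\ge\max_j\sum_eX_j(I_e)-\sum_eE_e-R\log d.$$
Also $\sum_eX_j(I_e)\ge X_j(I)$, since the left side may choose new signs in each epoch. By Lemma 3.1 and $\log d\le\sqrt m/2$, the expected regret on $I$ is at most
$$R_{k-1}\log d+mA\sqrt{\tau_{k-1}/\rho}\le\Big(3\cdot2^{h-k}+A\sqrt m+A\sqrt m\Big)\sqrt{\tau_k/\rho}=R_k.$$
This completes the induction.

The decision set is the product of the plays and the probes, so the two regrets add. The plays contribute at most $nR_h=O(nH^4\sqrt{T/\gamma})$. The probes contribute at most $\gamma T+\sqrt{2T\log K}$. Choosing $\gamma=\min\{1,(n^2/T)^{1/3}\}$ finishes the proof. ∎

## 4 Extension to general decision subsets

We now prove Theorem 1.3, assuming $|\mathcal A_0|\ge2$ since otherwise all regrets vanish. For $\eta>0$, let $\psi(q)=\eta/(\eta+q)$ and define
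$$\Psi_x(p)=\sum_ax_a(1-x_a)\psi(q_a(p)),\qquad Q(\eta)=\max_{x\in\mathrm{Conv}(\mathcal A_0)}\min_p\big\{\|x-\bar p\|_1+\Psi_x(p)\big\}.$$
The first term relaxes the mean condition $\bar p=x$ of Wen (2025) to a penalty. The second takes the place of negative correlations. We bound $\mathsf R_{\rm ad}$ in terms of $Q$, and then $Q$ in terms of $\mathsf R_{\rm ind}$.

### 4.1 Relaxing the mean condition

**Lemma 4.1.** *For every $\eta>0$, we have $\mathsf R_{\rm ad}(T)\le2S\log(eK)/\eta+5TQ(\eta)$.*

*Proof.* Suppose first that $\eta>1$. Let $v,v'$ be decisions at maximal Hamming distance $D_0$. Taking $x=(v+v')/2$ shows that $Q(\eta)\ge D_0/8$. Every policy has regret at most $TD_0/2$, so the lemma holds.

Now let $\eta\le1$ and $F(x)=\sum_a\big(x_a\log x_a+(1-x_a)\log(1-x_a)\big)$. In round $t$, let $x^t$ maximize $\eta\langle x,\sum_{s<t}\tilde r^s\rangle-F(x)$ over $\mathrm{Conv}(\mathcal A_0)$. Draw $v^t$ from a distribution $p^t$ that attains the inner minimum of $Q(\eta)$ at $x^t$. Write $q_a^t=q_a(p^t)$ and $\Psi_t=\Psi_{x^t}(p^t)$.

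The estimates $\tilde r^t$ are a two-sided form of implicit exploration (Kocák et al., 2014; Neu, 2015). Call arm $a$ *low* in round $t$ if $x^t_a\le1/2$, and *high* otherwise. Put $z^t_a=1-r^t_a$ for low arms and $z^t_a=r^t_a$ for high arms. Define
$$\hat z^t_a=\frac{z^t_a\,\mathbb 1[a\in N_{\rm out}(v^t)]}{q^t_a+\eta},\qquad\tilde r^t_a=\begin{cases}1-\hat z^t_a&\text{if $a$ is low},\\ \hat z^t_a&\text{if $a$ is high}.\end{cases}$$
Let $\mathbb E_t$ condition on the past and on $r^t$. We split the regret as
$$\langle v-v^t,r^t\rangle=\langle x^t-v^t,r^t\rangle+\langle v-x^t,\tilde r^t\rangle+\langle v-x^t,r^t-\tilde r^t\rangle.$$

*First term.* Its conditional expectation is at most $\|x^t-\bar p^t\|_1$.

*Second term.* Since $|\eta\tilde r^t_a|\le1$, Lemma C.3 bounds its sum, for all $v$ at once, by
$$\frac{S\log(eK)}\eta+\eta\sum_{t,a}x^t_a(1-x^t_a)(\tilde r^t_a)^2.$$
We have $(\tilde r_a^t)^2\le1+(\hat z_a^t)^2$, $\eta\le2\psi(q^t_a)$, and $\eta\,\mathbb E_t(\hat z_a^t)^2\le\psi(q^t_a)$. So round $t$ contributes at most $3\Psi_t$ in conditional expectation.

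*Third term.* Let $Y_a$ and $Z_a$ be the sums of $\hat z^t_a-z^t_a$ over the rounds in which $a$ is low and high, respectively. The third terms sum to
$$\sum_{t,a}\min\{x^t_a,1-x^t_a\}(z^t_a-\hat z^t_a)+\sum_{a\in v}Y_a+\sum_{a\notin v}Z_a.$$
Since $\mathbb E_t[z^t_a-\hat z^t_a]\le\psi(q^t_a)$, round $t$ contributes at most $2\Psi_t$ to the first sum in conditional expectation.

Dropping indices and using $\eta\hat z\le1$,
$$\mathbb E_te^{\eta\hat z}\le1+\eta z\Big(\frac q{q+\eta}+\frac{\eta q}{(q+\eta)^2}\Big)\le e^{\eta z}.$$
Hence $\mathbb Ee^{\eta Y_a}\le1$ and $\mathbb Ee^{\eta Z_a}\le1$. The first inequality gives $\mathbb E\max_v\sum_{a\in v}Y_a\le S\,\mathbb E\max_aY_a\le S\log K/\eta$. For the last sum, every $v$ satisfies
$$\eta\sum_{a\notin v}Z_a\le\sum_{a\notin v}(e^{\eta Z_a}-1)\le S+\sum_{a\in[K]}(e^{\eta Z_a}-1).$$
The right side does not depend on $v$ and has expectation at most $S$. Adding the bounds proves the lemma. ∎

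### 4.2 A lower bound for every instance

A policy with small regret on independent rewards must observe the arms on which two nearly optimal decisions differ. We turn this into a sampling distribution.

**Lemma 4.2.** *Suppose some policy has expected regret at most $\lambda T_0$ over $T_0$ rounds for all independent rewards. Then, for every $\eta>0$,*
$$Q(\eta)\le(4k_0+1)D,\qquad\text{where }D=72\lambda+6480\,\eta T_0\lambda^2,\quad k_0=\lceil\log_2(2ST_0)\rceil.$$

*Proof.* Take an arm $a$ that lies in some but not all decisions. Under the mean vector $e_a$ or under $\mathbf 1-e_a$, the first round costs at least $1/2$ in expectation. Thus $\lambda\ge1/(2T_0)$, and $2^{k_0+1}D\ge4S$.

Fix $x\in\mathrm{Conv}(\mathcal A_0)$. The function $\Psi_x$ is continuous and convex. By the minimax theorem, it suffices to find, for each $g\in[-1,1]^K$, a distribution $p$ with
$$\langle g,x-\bar p\rangle+\Psi_x(p)\le(4k_0+1)D.\tag{3}$$
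Define the gap $\Delta(y)=\max_{v\in\mathcal A_0}\langle g,v-y\rangle$, which lies in $[0,2S]$ on $\mathrm{Conv}(\mathcal A_0)$.

*Step 1: one scale.* For $b\ge4$, run the policy with means $\mu=\frac12\mathbf 1+g/b$. Let $p_b$ be the law of its decision in a uniformly random round. The regret guarantee gives $\Delta(\bar p_b)\le b\lambda$. We claim that, for all $v,v'\in\mathcal A_0$,
$$\Delta(v)+\Delta(v')\le b\lambda\quad\Longrightarrow\quad\Sigma:=\sum_{a\in v\triangle v'}\psi(q_a(p_b))\le D.\tag{4}$$

Assume $v\ne v'$, and set
$$\kappa=\min\big\{1/8,\,(80\eta T_0\Sigma)^{-1/2}\big\},\qquad\theta_a=\kappa(v_a-v'_a)\psi(q_a(p_b)).$$
The means $\mu\pm\theta$ lie in $[1/8,7/8]$, so one observation of arm $a$ contributes at most $10\theta_a^2$ to the KL divergence. Under $\mu$, that arm is observed $T_0q_a(p_b)$ times in expectation. By the chain rule and $q\psi(q)\le\eta$, the laws of the learner's history satisfy
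$$\mathrm{KL}(\mathbb P_\mu\,\|\,\mathbb P_{\mu\pm\theta})\le10\kappa^2\eta T_0\Sigma\le1/8.$$
By Pinsker's inequality, both total variation distances are at most $1/4$.

For any sequence of decisions, let $P_\pm\ge0$ be its pseudo-regrets under $\mu\pm\theta$. Comparing with $v$ and $v'$, respectively,
$$P_++P_-\ge\sum_{t=1}^{T_0}\big(\langle\theta,v-v'\rangle+\langle\mu,v+v'-2v^t\rangle\big)\ge T_0(\kappa\Sigma-\lambda).$$
For one of the two signs, the event $P_\pm\ge T_0(\kappa\Sigma-\lambda)/2$ has probability at least $1/2$ under $\mu$. It then has probability at least $1/4$ under $\mu\pm\theta$. Thus $\lambda\ge(\kappa\Sigma-\lambda)/8$, that is, $\kappa\Sigma\le9\lambda$. Substituting either value of $\kappa$ proves (4).

*Step 2: mixing the scales.* For $k\in[k_0]$, let $b_k=2^{k+1}D/\lambda\ge4$. Let $p$ be the mixture of the $p_{b_k}$ with weights proportional to $2^{-k}$. The $k$-th weight lies in $[2^{-k},2^{1-k}]$. Hence
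$$\Delta(\bar p)\le4k_0D,\qquad\psi(q_a(p))\le2^k\psi(q_a(p_{b_k})).$$

Given $v,v'$, take the least $k\ge1$ with $\Delta(v)+\Delta(v')\le2^{k+1}D$. Then $k\le k_0$, and (4) gives
$$\sum_{a\in v\triangle v'}\psi(q_a(p))\le2^kD\le2D+\Delta(v)+\Delta(v').$$
Draw $v,v'$ independently from any distribution on $\mathcal A_0$ with mean $x$. Since $\mathbb P(a\in v\triangle v')=2x_a(1-x_a)$, averaging gives $\Psi_x(p)\le D+\Delta(x)$. Finally, $\langle g,x-\bar p\rangle=\Delta(\bar p)-\Delta(x)$, which yields (3). ∎

*Proof of Theorem 1.3.* Take any $\lambda>\mathsf R_{\rm ind}(T_0)/T_0$ and set $\eta=\lambda^{-1}\sqrt{S/(TT_0)}$. The two lemmas give
$$\mathsf R_{\rm ad}(T)\le C\log(2KT_0)\,\lambda\big(T+\sqrt{STT_0}\big).$$
Let $\lambda$ decrease to $\mathsf R_{\rm ind}(T_0)/T_0$. ∎

### 4.3 The remaining entries of Table 1

On $G_{\rm c}$ and $G_{\rm s}$, the arms split into $\alpha$ cliques with self-loops. If $\bar p=x$ and $a$ lies in the clique $V$, then $q_a(p)\ge\sum_{b\in V}x_b/S$. So $Q(\eta)\le\eta\alpha S$, and Lemma 4.1 gives $\mathsf R_{\rm ad}(T)=O(S\sqrt{\alpha T\log K})$.

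If all arms have mean $1/2$, every learner earns $ST/2$ in expectation. The better arm in hindsight of each cell earns $T/2+\Omega(\sqrt T)$ in expectation. Hence $\mathsf R_{\rm ind}(T)=\Omega(S\sqrt T)$ on the grid, for any graph.

On $G_{\rm w}$ with $d=n$, Theorem 1.3 gives
$$\mathsf R_{\rm ad}(T)=\widetilde O\big(S\,\mathsf R_{\rm obl}(\lceil T/S\rceil)\big),\qquad\mathsf R_{\rm ind}(T)=\widetilde\Omega\big(\mathsf R_{\rm ad}(ST)/S\big).$$
For $T\ge S^3$, Theorem 1.1 turns these into $\widetilde O(ST^{2/3})$ and $\widetilde\Omega((ST)^{2/3})$.

### 4.4 Open problems

**Long horizons with self-loops.** On $G_{\rm s}$, the ratio of our two bounds decreases after $T=S^2$ and reaches one near $T=\alpha^3S^2$, up to logarithms. We do not know whether a polynomial price of adaptivity can persist as $T\to\infty$ on a strongly observable graph.

**Computation.** Algorithm 1 runs in polynomial time. We make no such claim for the algorithm of Lemma 4.1, which optimizes over distributions on $\mathcal A_0$.

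## A Proof of Theorem 1.2

We use moment matching (Lepski et al., 1999; Cai & Low, 2011). A one-sided Chebyshev construction in the same spirit appears in Carpentier et al. (2021).

**Lemma A.1.** *Let $k\ge1$ and $\beta=1/(4k^2)$. There are probability measures $\nu_0$ on $[-1,0]$ and $\nu_1$ on $[-1,0]\cup\{\beta\}$ that share their first $k$ moments and satisfy $\nu_1(\{\beta\})\ge3/4$.*

*Proof.* Let $z_l=(\cos(l\pi/k)-1)/2$ for $0\le l\le k$. Lagrange interpolation gives coefficients $c_l$, of sign $(-1)^l$, such that $f(\beta)=\sum_lc_lf(z_l)$ for every polynomial $f$ of degree at most $k$. In particular, $\sum_lc_l=1$.

Take $f(z)=\mathcal T_k(1+2z)$, where $\mathcal T_k$ is the Chebyshev polynomial. Since $f(z_l)=(-1)^l$,
$$\sum_l|c_l|=\mathcal T_k\Big(1+\frac1{2k^2}\Big)\le\mathcal T_k\big(\cosh(1/k)\big)=\cosh1.$$
Thus $Z=\sum_{c_l>0}c_l\le(1+\cosh1)/2<4/3$. Set $\nu_0=Z^{-1}\sum_{c_l>0}c_l\delta_{z_l}$ and $\nu_1=Z^{-1}\big(\delta_\beta+\sum_{c_l<0}|c_l|\delta_{z_l}\big)$. ∎

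*Proof of Theorem 1.2.* Set
$$k=\lceil\log_2(36n)\rceil,\qquad\epsilon=\tfrac14\sqrt{d/T},\qquad N=\lceil3T/(2d)\rceil.$$
Since $T\ge d$, we have $N\epsilon^2\le1/4$. All probes have mean 0. The arm $(j,i,-1)$ has mean $1/2$, and the arm $(j,i,+1)$ has mean $(1+\epsilon\theta_{ji})/2$. Under the prior $\mathbb P_0$, all $\theta_{ji}$ are independent with law $\nu_0$. The prior $\mathbb P_j$ is the same, except that row $j$ uses $\nu_1$.

Encode $N$ samples of an arm $(j,i,+1)$ as $y\in\{\pm1\}^N$. When its parameter $\theta$ has law $\nu$, the density of $y$ relative to the uniform distribution is
$$\mathbb E_\nu\prod_{s=1}^N(1+\epsilon\theta y_s)=\sum_{U\subseteq[N]}\epsilon^{|U|}\,\mathbb E_\nu[\theta^{|U|}]\prod_{s\in U}y_s.$$
By Parseval's identity, the squared $L^2$ distance between the densities for $\nu_0$ and $\nu_1$ is at most
$$4\sum_{l>k}\binom Nl\epsilon^{2l}\le4\sum_{l>k}4^{-l}=\tfrac43\,4^{-k}.$$
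Their total variation distance is therefore at most $2^{-k}$. For $N$ observations of a whole row, it is at most $n2^{-k}\le1/36$.

Fix a policy. Under $\mathbb P_0$, some row $j$ is played at most $T/d$ times in expectation. Let $\mathcal E$ be the event that it is played fewer than $3T/(2d)$ times. By Markov's inequality, $\mathbb P_0(\mathcal E)\ge1/3$.

On $G_{\rm c}$, a row is observed only when it is played. Generate the successive observations of each row in advance. Then $\mathcal E$ is determined by the learner's coins, the observations of the other rows, and the first $N$ observations of row $j$. Hence $\mathbb P_j(\mathcal E)\ge1/3-1/36$.

Under $\mathbb P_j$, at most $n/4$ cells of row $j$ have $\theta_{ji}\ne\beta$ in expectation. By Markov's inequality, more than $n/10$ cells have $\theta_{ji}=\beta$, except with probability at most $5/18$. So this event and $\mathcal E$ hold together with probability at least $1/36$.

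When both hold, the best play in row $j$ has mean at least $n/2+\epsilon\beta n/20$. The learner spends at least $T/4$ rounds in other rows, where every play has mean at most $n/2$. Since pseudo-regret is nonnegative, its expectation under $\mathbb P_j$ is at least
$$\frac1{36}\cdot\frac T4\cdot\frac{\epsilon\beta n}{20}=\Omega\Big(\frac{n\sqrt{dT}}{k^2}\Big).$$
Some fixed choice of $\theta$ attains at least this average, and under it the rewards are independent. ∎

## B Proof of Lemma 3.1

If $\tau\rho<1$, output zero, which has error at most $\tau\le\sqrt{\tau/\rho}$. Assume from now on that $\tau\rho\ge1$.

**The estimator.** For $0\le l\le H$, form a list of $2^l$ *slots*, each holding a column. For $l<H$, these columns are independent and uniform. List $H$ contains each of the $n$ columns once.

When channel $l$ is selected, it picks a uniform slot $u$ of list $l$, probes its column, and tosses a fair coin. Let $I_u$ be the set of rounds assigned to $u$, and let $I'_u\subseteq I_u$ contain those with heads. If $u$ is in list $l$ and holds column $i$, set
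$$Z_u(j)=\frac{2^l}\rho\max_s\sum_{t\in I_u}r^t_{(j,i,s)},\qquad Z'_u(j)=\frac{2^{l+1}}\rho\max_s\sum_{t\in I'_u}r^t_{(j,i,s)},$$
except that $Z'_u(j)=0$ when $l=H$. A column probe reveals its column in every row, so for every $j$ we can compute
$$\hat X_j=\sum_{l=0}^H2^{-l}\sum_{u\in\text{list }l}\big(Z_u(j)-Z'_u(j)\big).$$

**Bias.** For $l\le H$, let $z_l(j,i)$ be the expectation of $\frac{2^l}\rho\max_s\sum_{t\in U}r^t_{(j,i,s)}$, where $U$ contains each round of $I$ independently with probability $\rho2^{-l}$. Put $z_{H+1}=0$. Given the lists, $Z_u(j)$ and $Z'_u(j)$ have means $z_l(j,i)$ and $z_{l+1}(j,i)$.

For each $s$, the rescaled sum over $U$ is unbiased and has variance at most $\tau2^l/\rho$. The maximum of two numbers is 1-Lipschitz in the Euclidean norm, so
$$\Big|z_l(j,i)-\max_s\sum_{t\in I}r^t_{(j,i,s)}\Big|\le\sqrt{2\tau2^l/\rho}\qquad(l\le H).\tag{5}$$
The expectations of the levels telescope to $\mathbb E\hat X_j=\frac1n\sum_iz_0(j,i)$. By (5), this is within $\sqrt{2\tau/\rho}$ of $X_j(I)$.

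**Randomness of the lists.** The conditional mean of $\hat X_j$ given the lists is a constant plus a sum of independent terms, one for each slot in the lists $l<H$. By (5), a term from list $l$ has absolute value at most $4\cdot2^{-l}\sqrt{\tau2^l/\rho}$. The squares of these bounds sum to $16H\tau/\rho$. By Hoeffding's lemma, the centered conditional means satisfy Lemma C.2 with $V=8H\tau/\rho$ and $b=0$.

**Randomness of the rounds.** Given the lists, $\hat X_j$ is a function of $\tau$ independent variables, each recording the lottery, slot and coin of one round. Replace the variable of one round by "no survey channel selected." This changes $\hat X_j$ by at most $2/\rho$. It changes nothing unless a survey channel was selected, which has probability $(H+1)\rho$.

So the Doob martingale of $\hat X_j$ has increments bounded by $4/\rho$, each with conditional variance at most $4(H+1)/\rho$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the deviations of $\hat X_j$ from its conditional mean satisfy Lemma C.2 with $V=4(H+1)\tau/\rho$ and $b=4/\rho\le4\sqrt{\tau/\rho}$.

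Adding the three errors, and using $H+1\le2H$ and $\log(2d)\le1.39H$, gives at most $21H\sqrt{\tau/\rho}$. ∎

## C Auxiliary lemmas

These facts are standard, and we include their short proofs.

**Lemma C.1** (cf. Cesa-Bianchi et al., 2005). *Consider $N\ge2$ experts over $\tau$ rounds, with rewards in $[0,1]$ that may depend on the past. Suppose that, given the past and the current rewards, each expert's reward is revealed with probability $\rho$. Then exponential weights has expected total reward at least that of any fixed expert minus $\sqrt{2\tau\log N/\rho}$.*

*Proof.* Estimate each loss, which is one minus the reward, by its value divided by $\rho$ if it is revealed and by zero otherwise. With learning rate $\zeta$ and weights $w^t$, the estimated regret is at most $\log N/\zeta+\frac\zeta2\sum_{t,i}w^t_i(\hat\ell^t_i)^2$. The estimates are conditionally unbiased, with second moment at most $1/\rho$. Take expectations and optimize $\zeta$. ∎

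**Lemma C.2.** *If $\mathbb Ee^{\zeta M_j}\le e^{\zeta^2V}$ for all $j\in[d]$ and all $\zeta$ with $b|\zeta|\le1$, then $\mathbb E\max_j|M_j|\le2\sqrt{V\log(2d)}+b\log(2d)$.*

*Proof.* Jensen's inequality bounds the expectation by $\log(2d)/\zeta+\zeta V$. Take $\zeta=\min\{1/b,\sqrt{\log(2d)/V}\}$. ∎

**Lemma C.3.** *Let $F$ be as in Lemma 4.1, and let $u^1,\dots,u^T\in[-1,1]^K$. Let $x^t$ maximize $\langle x,\sum_{s<t}u^s\rangle-F(x)$ over $\mathrm{Conv}(\mathcal A_0)$. Then every $v\in\mathcal A_0$ satisfies*
$$\sum_t\langle v-x^t,u^t\rangle\le S\log(eK)+\sum_{t,a}x^t_a(1-x^t_a)(u^t_a)^2.$$

*Proof.* Coordinates that are constant on $\mathcal A_0$ contribute nothing, so we ignore them. The other coordinates of $x^t$ lie in $(0,1)$, since $F$ has infinite slope at the boundary.

Let $\Phi_t$ be the maximum value in round $t$. By first-order optimality, every $y\in\mathrm{Conv}(\mathcal A_0)$ has objective value at most $\Phi_t-\sum_a\mathrm{kl}(y_a,x_a^t)$, where $\mathrm{kl}$ is the Bernoulli divergence. Adding $\langle y,u^t\rangle$ and maximizing coordinate by coordinate gives
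$$\Phi_{t+1}-\Phi_t\le\sum_a\log\big(1-x^t_a+x^t_ae^{u^t_a}\big)\le\langle x^t,u^t\rangle+\sum_ax^t_a(1-x^t_a)(u^t_a)^2.$$
Sum over $t$, and use $\Phi_1\le S\log(eK/S)$ and $\Phi_{T+1}\ge\sum_t\langle v,u^t\rangle$. ∎
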